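# Sharp Speed and Headway Thresholds for Iterated Best Response in Mixed-Traffic Lane Changing with Convex Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive explicit convergence conditions for the iterated best response (IBR) process with which a Connected Autonomous Vehicle (CAV) plans a lane change between a second CAV and a Human-Driven Vehicle (HDV). The existing theorem, due to Li, Chavez Armijos and Cassandras, requires a constant safe distance and assumes that successive trajectories are ordered at all times. We deduce this ordering from the problem data. Let the risk function be convex, let the CAVs start at or below their desired speeds, and let the HDV start at a safe distance from its leader. Suppose that the initial and desired speeds of the HDV do not exceed the initial CAV speeds, and that $a_H\omega\sinh(\omega T)\le1$, where $a_H$ is the driver's reaction time, $T$ is the horizon, and $\omega$ is determined by the driver's cost weights. Then every IBR run that remains feasible converges monotonically to an equilibrium. Safe distances may depend on speed, speed and control bounds may be active, and the risk term may be arbitrarily large. Neither threshold can be relaxed: there are instances with a cycle of period two arbitrarily close beyond each. For arbitrary speeds and reaction times, a bisection safeguard makes every feasible run converge, provided that the HDV's best responses are unique. This last result contains the earlier theorem.

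## 1. Introduction

Connected Autonomous Vehicles (CAVs) will have to share highways with Human-Driven Vehicles (HDVs), whose reactions they can predict but cannot control. A common approach models the interaction as a game and lets the vehicles optimize in turn. This iterated best response (IBR) process is used, for instance, in Spica et al. (2018) for racing and in Schwarting et al. (2019) for driving.

Convergence guarantees usually rest on a potential or on weak coupling. Käfer et al. (2026) treat highway games with separable costs, which have a potential. Wang et al. (2023) require sufficiently strong monotonicity. Rabbani et al. (2026) obtain linear convergence of a gradient-response scheme under decoupled constraints and a dominance condition.

In this paper, we consider the lane-changing game of Li et al. (2023, 2024), in which CAV $C$ merges behind CAV 1 and ahead of an HDV $H$. The constraints of this game are coupled, and only the HDV pays a risk cost, so the results above do not cover it. The closest result is Theorem 1 of Li et al. (2024). It gives convergence, without a rate, when the subproblems are feasible and uniquely solvable, the risk function is convex, and the safe distance is constant. It also needs an *ordering hypothesis* (Assumption 4 there): successive trajectories of a vehicle are ordered at all times in the same way as their terminal positions. This hypothesis concerns the whole sequence of iterates, so it cannot be checked in advance.

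Our contributions, under the standing Assumption 1 below, are as follows:

1. For convex risk, we replace the ordering hypothesis by two inequalities on the data, one on speeds and one on the driver's reaction time. Under them, every feasible run converges monotonically, with speed-dependent safe distances and no limit on the size of the risk term. The second inequality is automatic for constant safe distances. Further explicit conditions give safety of every iterate, uniqueness, and a geometric rate (Theorem 1).

2. For arbitrary speeds and reaction times, we show that a safeguarded IBR process converges whenever it remains feasible and the HDV's responses are unique. The safeguard is never triggered under the hypotheses of Li et al. (2024), so their theorem is a special case (Theorem 2).

3. We construct cycles showing that neither inequality can be relaxed by any positive margin. In particular, the earlier theorem becomes false if the ordering hypothesis is simply deleted (Theorem 3).

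The main difficulty is that the HDV's optimality condition has order four. Sign preservation for such equations is delicate, and it typically holds only for a bounded range of the zeroth-order coefficient; see Laurençot and Walker (2013) and Cabada and Saavedra (2016). Here that coefficient is the curvature of the risk, which is unrestricted. We show that the HDV's own speed deficit is a positive comparison function for the linearized problem. Dividing by the derivative of a monotone solution is a known device for second-order equations, as in Ambrosio and Cabré (2000). Monotone best response iteration and the lattice argument used for the CAVs go back to Topkis (1979).

Section 2 sets up the model. Section 3 contains the main theorem, and Section 4 treats arbitrary speeds. Sharpness is proved in Section 5, a numerical instance is examined in Section 6, and Section 7 concludes.

## 2. Problem Formulation

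We use the longitudinal model of Li et al. (2024) on an interaction interval $[0,T]$, with $T>0$ given.

### 2.1. Vehicle Dynamics

For $i\in\{1,C,H\}$, let $\mathcal X_i$ be the set of trajectories that start from $(x_i^0,v_i^0)$ and satisfy
$$\dot x_i=v_i,\quad \dot v_i=u_i,\quad u_{i,\min}\le u_i\le u_{i,\max},\quad v_{i,\min}\le v_i\le v_{i,\max}.\tag{1}$$
Here $u_{i,\min}<0<u_{i,\max}$ and $0<v_{i,\min}\le v_i^0\le v_{i,\max}$. The desired speed of vehicle $i$ is $v_{d,i}\in(v_{i,\min},v_{i,\max}]$. We write $y_0=x_C^0-x_H^0$ and $\bar x_1(t)=x_1^0+v_1^0t$.

### 2.2. Safety Constraints

The safe distance is $d_i(v)=a_iv+\delta$, with reaction time $a_i\ge0$ and $\delta>0$. The maneuver must satisfy
$$x_1(t)-x_H(t)\ge d_H(v_H(t)),\quad t\in[0,T],\tag{2a}$$
$$x_C(T)-x_H(T)\ge d_H(v_H(T)),\tag{2b}$$
$$x_1(T)-x_C(T)\ge d_C(v_C(T)).\tag{2c}$$
Constant safe distances correspond to $a_H=a_C=0$.

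## 3. CAV $C$ Merges Ahead of HDV

### 3.1. Best Responses and the IBR Process

Given the CAV trajectories, the HDV solves **OCP-HDV**:
$$\min_{x_H\in\mathcal X_H}\int_0^T\Big[\frac{\beta_u}2u_H^2+\beta_v(v_H-v_{d,H})^2+\beta_s\,s(x_C-x_H)\Big]dt\quad\text{s.t. (2a)}.\tag{3}$$
The weights satisfy $\beta_u>0$ and $\beta_v,\beta_s\ge0$, and we set $\omega=\sqrt{2\beta_v/\beta_u}$. The risk function $s$ is nonnegative, nonincreasing and locally Lipschitz.

Given a target position $z$, CAV $i\in\{1,C\}$ solves
$$\min_{x_i\in\mathcal X_i}\int_0^T\frac{\alpha_u}2u_i^2\,dt+\alpha_v(v_i(T)-v_{d,i})^2\quad\text{s.t. }x_i(T)\ge z,\tag{4}$$
where $\alpha_u>0$ and $\alpha_v\ge0$. The target comes from (2b) for $C$ and from (2c) for CAV 1. An *equilibrium* is a triple of mutual best responses.

**Assumption 1.** We have $v_i^0\le v_{d,i}$ for $i\in\{1,C\}$, and OCP-HDV is feasible when $x_1=\bar x_1$.

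Both requirements are among the hypotheses of Li et al. (2024). The first lemma extends their comparison of terminal CAV positions to entire trajectories.

**Lemma 1.** *Under Assumption 1, problem (4) has a unique solution for each feasible target. The function $v_i-v_i^0$ is nonnegative and concave, and $u_i\in L^2$ depends continuously on the target. The solutions for targets $z\le\tilde z$ satisfy $v_i\le\tilde v_i$ and $0\le\tilde x_i-x_i\le\tilde z-z$ on $[0,T]$.*

***Proof:*** See Appendix.

Let $x_C^z$ be the response of $C$ to $z$, and let $x_1^z$ be the response of CAV 1 to $x_C^z$. Let $Z$ be the set of $z$ for which both exist. We suppose $Z\neq\emptyset$, since otherwise there is no process to study. By Lemma 1, $Z$ is a half-line $(-\infty,z_{\max}]$.

Since $x_1^z\ge\bar x_1$, OCP-HDV is feasible for each $z\in Z$, and it has a solution by weak compactness. When the solution is unique, we denote it by $x_H^z$. The IBR process is
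$$z_{k+1}=F(z_k),\qquad F(z):=x_H^z(T)+d_H(v_H^z(T)).\tag{5}$$
It is *aborted* if it leaves $Z$. Equilibria correspond exactly to fixed points of $F$. Convergence will always mean that all positions and speeds converge uniformly and all controls converge in $L^2$.

The *standard initialization* is that of Li et al. (2024). Put $\bar z=x_H^0+v_H^0T+d_H(v_H^0)$ and let the HDV respond to $x_C^{\bar z}$ and $\bar x_1$. The resulting target for $C$ is $z_0$.

**Lemma 2.** *Let Assumption 1 hold, and let OCP-HDV have a unique solution for each $z\in Z$. Then $z\mapsto u_H^z$ is continuous into $L^2$, and $F$ is continuous and bounded.*

***Proof:*** See Appendix.

### 3.2. Convergence Analysis of the IBR Process

**Assumption 2.** The function $s$ is convex on $[y_0,\infty)$.

This covers the sigmoid $s(y)=1/(1+\mu e^{\mu y})$ of Li et al. (2024) when $\mu\ge1$ and $y_0\ge0$. Our two threshold conditions are
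$$V:=\max\{v_H^0,v_{d,H}\}\le\min\{v_C^0,v_1^0\},\tag{6}$$
$$a_H\,\omega\sinh(\omega T)\le1.\tag{7}$$
Under (6), the feasibility part of Assumption 1 says only that (2a) holds at $t=0$.

We first give a Riccati-type factorization of the linearized HDV problem. Let $\alpha\ge1$ and $\beta\ge0$ be continuous functions, and let $q$ be a finite nonnegative measure on $[0,T]$. For $\chi\in C^2[0,T]$, define
$$\mathcal M\chi(t)=\alpha(t)\ddot\chi(t)+\int_t^T\beta\dot\chi\,d\tau+\int_t^T(\tau-t)\chi(\tau)\,dq(\tau).\tag{8}$$
The equation $\mathcal M\chi=0$ is of Volterra type, so it has exactly one solution for each value of $(\chi(T),\dot\chi(T))$. Given $a\ge0$, let $\phi$ and $\psi$ be the solutions with terminal data $(a,-1)$ and $(1,0)$, respectively. Put
$$D=\phi\dot\psi-\dot\phi\psi,\qquad \Phi(\tau,t)=\frac{\phi(t)\psi(\tau)-\psi(t)\phi(\tau)}{D(t)}.$$

**Lemma 3.** *We have $D>0$ on $[0,T]$. Let $\gamma$ be a finite signed measure, and suppose that $w(0)=\dot w(0)=0$ and $\mathcal Mw(t)=\int_t^T(\tau-t)\,d\gamma(\tau)$. Then, with $r(t)=\alpha(t)^{-1}\int_t^T\Phi(\tau,t)\,d\gamma(\tau)$,*
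$$w(\tau)=\int_0^\tau\Phi(\tau,t)r(t)\,dt,\qquad w(T)+a\dot w(T)=\int_0^T\frac{\phi\,r}{D}\,dt.\tag{9}$$
*If $\phi>0$ on $[0,T)$ and $\gamma\ge0$, both expressions are nonnegative.*

***Proof:*** See Appendix.

The next lemma is the central step. It is a comparison principle for the constrained, nonlinear HDV problem.

**Lemma 4.** *Let Assumptions 1–2, (6) and (7) hold. For $z\in Z$, problem (3) without constraint (2a) has a unique solution. It satisfies*
$$x_H(t)+a_Hv_H(t)\le x_H^0+a_Hv_H^0+Vt,\qquad t\in[0,T].\tag{10}$$
*Hence it satisfies (2a) for every $x_1\ge\bar x_1$, and it equals $x_H^z$. Moreover, for $z\le\tilde z$ in $Z$,*
$$x_H^z\le x_H^{\tilde z}\ \text{ on }[0,T],\qquad F(z)\le F(\tilde z).$$

***Proof:*** See Appendix.

**Theorem 1.** *Let Assumptions 1–2, (6) and (7) hold. Then the best responses are unique for every $z\in Z$, and the following statements hold.*

*(i) For every $z_0\in Z$, the targets $z_k$ and the positions $x_i^{z_k}(t)$, for all $i$ and $t$, are monotone in $k$ in a common direction. Unless it is aborted, the IBR process converges to an equilibrium. It is aborted if and only if $F(z_0)>z_0$ and $F$ has no fixed point above $z_0$.*

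*(ii) If $v_{d,H}\le v_H^0$ and $\bar z\in Z$, the process with the standard initialization is never aborted. Every triple $(x_1^{z_k},x_C^{z_k},x_H^{z_k})$ satisfies (2a)–(2c), and $z_k$ decreases to the largest fixed point of $F$.*

*(iii) Suppose that $s'$ is $M$-Lipschitz on $[y_0,\infty)$ and*
$$\rho:=\frac{\beta_sM}{\beta_u}\sqrt{\frac{T^5\big((T+a_H)^3-a_H^3\big)}{60}}<1.\tag{11}$$
*Then $F$ has at most one fixed point $z^*$. If it exists, $|z_k-z^*|\le\rho^k|z_0-z^*|$ for every $z_0\in Z$.*

***Proof:*** (i) By Lemmas 1 and 4, $F$ and all positions are nondecreasing in $z$. Thus $(z_k)$ is monotone, and the positions move in the same direction. If $(z_k)$ stays in $Z$, it has a limit there, because $F$ is bounded and $Z$ is closed. By Lemmas 1 and 2, the limit is a fixed point and the trajectories converge.

If $F(z_0)\le z_0$, the sequence is nonincreasing and stays in $Z$. Now let $F(z_0)>z_0$. A fixed point above $z_0$ bounds the sequence from above and keeps it in $Z$. Conversely, a sequence that stays in $Z$ converges to such a fixed point.

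(ii) Lemma 4 gives $z_0=F(\bar z)$. Since $V=v_H^0$, (10) gives $F\le\bar z$ on $Z$. Hence $(z_k)$ is nonincreasing and stays above every fixed point. Constraints (2a) and (2c) hold by construction, and (2b) follows from $x_C^{z_k}(T)\ge z_k\ge F(z_k)$.

(iii) As in Step 1 of the proof of Lemma 4, we may replace $s$ below $y_0$ by its tangent at $y_0$. For $z<\tilde z$, put $g=x_C^{\tilde z}-x_C^z$ and $w=x_H^{\tilde z}-x_H^z$. The values of $s'$ along the two solutions differ by $\hat q(g-w)$, where $0\le\hat q(t)\le M$.

Both solutions minimize over the same convex set $\mathcal X_H$. Adding their variational inequalities and using $0\le g\le\tilde z-z$ gives
$$\beta_u\|\ddot w\|_2^2\le\beta_s\int_0^T\hat q(g-w)w\,dt\le\beta_sM(\tilde z-z)\|w\|_1.$$
Since $w(0)=\dot w(0)=0$, the Cauchy–Schwarz inequality gives
$$\|w\|_1\le\sqrt{T^5/20}\,\|\ddot w\|_2,\qquad |w(T)+a_H\dot w(T)|\le\sqrt{\frac{(T+a_H)^3-a_H^3}{3}}\,\|\ddot w\|_2.$$
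Thus $0\le F(\tilde z)-F(z)\le\rho(\tilde z-z)$, which proves (iii). ∎

## 4. Arbitrary Speeds and Reaction Times

The *safeguarded* IBR process follows (5) until the first $k\ge1$ with
$$(z_k-z_{k-1})\big(F(z_k)-z_k\big)<0.\tag{12}$$
It then bisects the interval between $z_{k-1}$ and $z_k$ according to the sign of $F(z)-z$. Each bisection step costs one round of best responses.

**Theorem 2.** *Let Assumption 1 hold, and let OCP-HDV have a unique solution for each $z\in Z$, as it does when $s$ is convex on $\mathbb R$. Let $z_0\in Z$.*

*(i) Unless it is aborted before (12) occurs, the safeguarded process converges to an equilibrium. At the $j$-th bisection step, the position of $C$ is uniformly within $2^{-j}|z_k-z_{k-1}|$ of its limit.*

*(ii) If $a_H=0$, $s$ is convex on $\mathbb R$, and the HDV iterates satisfy the ordering hypothesis, then (12) never occurs.*

***Proof:*** (i) If (12) never occurs, $(z_k)$ is monotone and converges as in Theorem 1. Otherwise $F(z)-z$ has opposite signs at $z_{k-1}$ and $z_k$. The interval between them lies in $Z$ and $F$ is continuous, so bisection converges to a fixed point. Lemmas 1 and 2 give convergence of the trajectories and the error bound.

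(ii) We use the exchange idea from Lemma 3 of Li et al. (2024). Suppose (12) occurs, and let $z<\tilde z$ be $z_{k-1},z_k$ in increasing order. Then $F(\tilde z)<F(z)$, so the ordering hypothesis gives $x_H^{\tilde z}\le x_H^z$. Since $x_1^z\le x_1^{\tilde z}$, each of these two trajectories is feasible for the other's problem. Since $x_C^z\le x_C^{\tilde z}$, convexity gives
$$s(x_C^z-x_H^{\tilde z})+s(x_C^{\tilde z}-x_H^z)\le s(x_C^z-x_H^z)+s(x_C^{\tilde z}-x_H^{\tilde z}).$$
Exchanging the two trajectories therefore does not increase the sum of the costs. By uniqueness they coincide, which contradicts $F(\tilde z)<F(z)$. ∎

## 5. Sharpness of the Thresholds

A particular instance may converge without (6) or (7). As general guarantees, however, these conditions have no slack.

**Theorem 3.** *(i) For every $\epsilon>0$, there is an instance satisfying Assumption 1, with $a_H=a_C=0$, $y_0=0$, a smooth, positive, strictly convex $s$, and $V\le\min\{v_C^0,v_1^0\}+\epsilon$, in which the IBR process with the standard initialization is never aborted and enters a cycle of period two.*

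*(ii) For all $a_H,\omega,T>0$ with $a_H\omega\sinh(\omega T)>1$, there is an instance satisfying Assumptions 1–2 and (6) in which the IBR process has period two for a suitable $z_0\in Z$.*

***Proof:*** In both cases, take $x_H^0=0$, $v_H^0=v_{d,H}=v^0$ and $\beta_u=\beta_s=1$. Write $x_H=v^0t-\eta$, so that $\eta$ is the HDV's lag and $\eta(0)=\dot\eta(0)=0$.

**Case (i).** We ignore the bounds in (1) until the last step. Let $T=12$, $\beta_v=0$, $\alpha_v>0$, $\delta=3235$ and $s(y)=e^{-n(y+4250)}$, with $n$ large. Define
$$o_C=300t-500-150(t-5)^2,\qquad o_1=324t-648-150(t-6)^2,$$
$$x_C^f=v^0t-4250-o_C,\qquad x_1^f=v^0t+\delta-o_1.$$
Give the CAVs the initial states of these curves, and set $v_{d,i}=v_i^0+300(T+\alpha_u/(2\alpha_v))$. Then $x_C^0=0$, and $x_i^f$ solves (4) without its terminal constraint.

Put $z^f=x_C^f(T)=v^0T$. The optimality conditions of (4) give $x_C^z=x_C^f+(z-z^f)_+\,g$, where
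$$g=g_0+\frac{3\alpha_v\,t^2(T-t)}{T^2(4\alpha_u+2\alpha_vT)}\ \ge\ g_0:=\frac{t^2(36-t)}{3456}.$$
For $z\le z^f+2160$ we have $x_1^z=x_1^f$. The HDV then minimizes
$$\int_0^T\Big[\tfrac12\ddot\eta^2+e^{-n(\eta-o_C+(z-z^f)_+g)}\Big]dt\quad\text{s.t. }\eta\ge o_1,$$
and $F(z)=z^f+3235-\eta(T)$. Consider the two lags
$$\eta_A=300t-500+4(5-t)_+^3,\qquad \eta_B=324t-648+3(6-t)_+^3.$$
We have $\eta_A\ge o_C$ with equality only at $t=5$, and $\eta_B\ge o_1$ with equality only at $t=6$. Apply the Cauchy–Schwarz inequality to $\eta(\tau)=\int_0^\tau(\tau-t)\ddot\eta\,dt$. It shows that $\eta_A$ is the unique lag of least energy with $\eta(5)\ge o_C(5)$, and $\eta_B$ is the unique one with $\eta(6)\ge o_1(6)$. Furthermore,
$$\eta_A-o_1\ge4-24(t-6)+150(t-6)^2>0,$$
$$\eta_B-o_C+135g\ge\frac{291+4497(t-5)+19200(t-5)^2}{128}>0.$$
The second line uses the tangent at $t=5$ to $g_0$, which is convex on $[0,12]$. Both quadratics have negative discriminant.

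First take $z=z^f$ and let $n\to\infty$. For each $\kappa>0$, the lag $(1+\kappa)\eta_A$ is feasible and its risk tends to zero. Hence the minimizers are bounded in $H^2$, and any weak limit has energy at most that of $\eta_A$. The limit satisfies $\eta\ge o_C$, since otherwise the risk would diverge. It is therefore $\eta_A$, and $F(z^f)\to z^f+135$.

Next take $z=F(z^f)$. Now $\eta_B$ is feasible and its risk tends to zero, while every feasible lag has $\eta(6)\ge o_1(6)$. The minimizers thus tend to $\eta_B$, and $F(F(z^f))\to z^f-5$.

Fix $n$ so large that $F(F(z^f))<z^f<F(z^f)<z^f+2160$. Since $F$ is constant on $(-\infty,z^f]$, every $z_0\le z^f$ leads to a cycle of period two. In the standard initialization, (2a) reads $\eta\ge2124t-6048$. This is satisfied by $\eta=200t^2$, and it forces $\eta(T)\ge19440$, so $z_0<z^f$.

Finally, fix physical bounds (1) with $v^0$ in the interior of the speed ranges. The unit of length used above is still free. If it is small enough, the desired speeds and the finitely many trajectories used above respect the bounds, and the initial speeds differ by less than $\epsilon$.

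**Case (ii).** Let $\beta_v=\omega^2/2$, $v_C^0=v_1^0=v_{d,1}=v^0$ and $v_{d,C}=v_{C,\max}=v^0+\kappa$, with $\kappa>0$ small. The bounds for $H$ will be taken wide enough, and $v^0$ large enough, for the trajectories constructed below. CAV 1 will be placed so far ahead that (2a) and (2c) can never be active. Fix $t_2\in(0,T)$ with $a_H\omega\sinh\omega(T-t_2)>1$, and let $0<t_1<t_2$.

*Step 1) Response of $C$.* Take $u_{C,\max}\ge8\kappa/t_1$. For $t_0$ near $t_1/2$, let $\nu=\kappa\big(1-(1-t/t_0)_+^2\big)$. The speed $v^0+\nu$ solves (4) when the target is its own terminal position $z=y_0+v^0T+\kappa(T-t_0/3)$. Indeed, its terminal cost is zero, and any feasible speed $v^0+\tilde\nu$ has $\tilde\nu\le\nu$ on $[t_0,T]$, so that
$$\int_0^T\dot\nu(\dot{\tilde\nu}-\dot\nu)\,dt=\frac{2\kappa}{t_0^2}\int_0^{t_0}(\tilde\nu-\nu)\,dt\ge0.$$
Write $x_C^z=y_0+v^0t+c$. For these targets, $\dot c=\kappa$ and $\partial_zc=1$ near $t_1$ and $t_2$.

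*Step 2) Response of $H$.* Let $\sigma(x)=(\sinh\omega x-\omega x)/\omega^3$, and for $0<\tau<T$ put
$$e_\tau(t)=\sigma(\tau)\frac{\cosh\omega(T-t)}{\cosh\omega T}-\sigma\big((\tau-t)_+\big).$$
This function solves $-\ddot e+\omega^2e=(\tau-t)_+$ with $e(0)=\dot e(T)=0$. By the maximum principle, $e_\tau>0$ on $(0,T]$ and $\dot e_\tau(0)>0$.

Take $s(y_0+y)=\sum_{j=1}^2m_j(Y_j-y)_+$ with $m_j>0$. Suppose that
$$\dot\eta=m_1e_{t_1}+m_2e_{t_2},\qquad c(t_j)+\eta(t_j)=Y_j,\quad j=1,2.\tag{13}$$
Since $c+\eta$ is strictly increasing, $\eta$ then satisfies the Euler–Lagrange equation of (3). By convexity it is the best response. We define $Y_1,Y_2$ so that (13) holds at $t_0=t_1/2$.

Now let $z$ vary, with $Y_j$ fixed. The function $G_\tau(t)=\int_0^t\partial_\tau e_\tau$ represents evaluation at $\tau$ for the inner product $\int(\ddot\eta\ddot\zeta+\omega^2\dot\eta\dot\zeta)$ on lags. So $[G_{t_l}(t_j)]$ is a Gram matrix, and the Jacobian
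$$\operatorname{diag}\big(\kappa+\dot\eta(t_j)\big)+\big[G_{t_l}(t_j)\,m_l\big]$$
of (13) with respect to $(t_1,t_2)$ is invertible. By the implicit function theorem, $w=\partial_zx_H^z$ exists and satisfies
$$w=\sum_{j=1}^2q_j\big(1-w(t_j)\big)G_{t_j},\qquad q_j=\frac{m_j}{\kappa+\dot\eta(t_j)}.\tag{14}$$
Let $\Delta_t$ denote the unit mass at $t$. Apply Lemma 3 with $a=a_H$, $\alpha=1$, $\beta=\omega^2$, $q=q_2\Delta_{t_2}$ and $\gamma=q_1(1-w(t_1))\Delta_{t_1}+q_2\Delta_{t_2}$. We obtain
$$F'(z)=q_1\big(1-w(t_1)\big)h(t_1)+q_2h(t_2),\qquad h(\tau)=\int_0^\tau\Phi(\tau,t)\frac{\phi(t)}{D(t)}\,dt.\tag{15}$$

*Step 3) A slope below $-1$.* The solution of (14) is continuous in $\kappa\ge0$, so it suffices to make the right side of (15) less than $-1$ at $\kappa=0$. Put $m_2=1$ and $m_1=K/t_1$, and let $t_1\to0$ with $K$ fixed. Since $m_1e_{t_1}=O(t_1^2)$,
$$q_1t_1^2\to K/\dot e_{t_2}(0),\qquad q_2\to\bar q:=1/e_{t_2}(t_2).$$
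By (9), $w(t_1)=q_1(1-w(t_1))O(t_1^3)+O(t_1^2)$, so $w(t_1)\to0$. Therefore (15) tends to
$$\frac{K\phi(0)}{2\dot e_{t_2}(0)D(0)}+\bar q\,h(t_2),\tag{16}$$
where $\phi,D,h$ now correspond to $q=\bar q\Delta_{t_2}$ and do not depend on $K$.

With $\phi_0(t)=a_H+\omega^{-1}\sinh\omega(T-t)$, substitution into (8) shows that $\phi=\phi_0-\bar q\,\phi_0(t_2)\,\sigma((t_2-t)_+)$. Hence
$$\frac{\phi(0)}{\cosh\omega T}=\frac{\phi_0(0)}{\cosh\omega T}-\frac{\phi_0(t_2)}{\cosh\omega(T-t_2)}=\int_{T-t_2}^T\frac{1-a_H\omega\sinh\omega x}{\cosh^2\omega x}\,dx<0.$$
So (16) is below $-1$ for large $K$. Taking $t_1$ small, and then $\kappa>0$ small, gives $F'(z)<-1$.

*Step 4) Closing the cycle.* The continuous function $z+F(z)$ tends to $-\infty$ as $z\to-\infty$ and has a negative derivative somewhere. It therefore takes equal values at two points $z_a<z_b$ of $Z$. Changing $\delta$ adds a constant to $F$. Choose $\delta$ so that $F(z_a)=z_b$; then $F(z_b)=z_a$.

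To ensure $\delta>0$, increase $y_0$ and translate $s$ with it. This raises $z_a$ and $z_b$ and leaves the corresponding HDV trajectories unchanged. ∎

## 6. Numerical Example

The main simulation setting of Li et al. (2024) has, in SI units, $y_0=0$, $x_1^0-x_H^0\ge20$, $v_C^0=v_H^0=v_{d,H}=24$, $v_1^0=28$, $v_{d,C}=v_{d,1}=30$, $a_H=0.6$, $\delta=1.5$ and $T=3.41$. The weights are $\beta_u=0.9$ and $\beta_v=\beta_s=0.1$, and $s$ is the sigmoid with $\mu=1$. Their convergence theorem does not cover this setting, because $a_H>0$.

Assumptions 1–2 and (6) hold, and $a_H\omega\sinh(\omega T)\approx0.68$, so Theorem 1 applies. With $M=1/(6\sqrt3)$, (11) gives $\rho<0.24$. Five rounds of a feasible run thus reduce the error in the target by a factor of more than 1000, which is consistent with the small iteration counts they report. Part (i) of the theorem continues to apply for every $\beta_s\ge0$ and every $\mu\ge1$.

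## 7. Conclusions and Future Work

For convex risk functions, two checkable inequalities guarantee monotone convergence of every feasible IBR run under Assumption 1, and neither inequality can be relaxed. Beyond them, a bisection safeguard restores convergence when the HDV's responses are unique. The geometric rate for the unmodified process requires the additional condition (11). Rates without that condition, and games with several HDVs, remain to be studied.

## Appendix A. Proofs of Lemmas 1–4

***Proof of Lemma 1:*** Drop the index $i$ and regard the cost $J$ as a function of the speed profile. It is strictly convex, and the feasible controls form a convex, weakly compact set. So the solution exists and is unique. By convexity, its terminal position is $p=\max\{z,z^f\}$, where $z^f$ is the optimal terminal position when no target is imposed.

Since $v^0\le v_d$, replacing $v$ by $\max\{v,v^0\}$ preserves feasibility and does not increase $J$. The same is true of the least concave majorant of $v$, which keeps the endpoint values and replaces slopes by their averages. By uniqueness, $v\ge v^0$ and $v$ is concave.

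Let $z\le\tilde z$, and put $v^-=\min\{v,\tilde v\}$ and $v^+=\max\{v,\tilde v\}$. These profiles satisfy (1). With $p^\pm$ their terminal positions,
$$J(v^-)+J(v^+)=J(v)+J(\tilde v),\qquad p^-+p^+=p+\tilde p.$$
If $v\le\tilde v$ fails, then $p^-<p\le\tilde p<p^+$. Choose $\kappa\in(0,1)$ with $p=(1-\kappa)p^-+\kappa p^+$. The profiles $(1-\kappa)v^-+\kappa v^+$ and $\kappa v^-+(1-\kappa)v^+$ reach $p$ and $\tilde p$, respectively. By strict convexity their total cost is below $J(v)+J(\tilde v)$, a contradiction. Hence $v\le\tilde v$, and $0\le\tilde x-x\le\tilde p-p\le\tilde z-z$.

The optimal value $J^*$ is convex and lower semicontinuous on a closed half-line, so it is continuous there. Since $\tilde v$ is feasible for $z$, strong convexity gives
$$\tfrac{\alpha_u}2\|\tilde u-u\|_2^2\le J^*(\tilde z)-J^*(z).$$
This proves continuity of the control. ∎

***Proof of Lemma 2:*** Let $z_n\to z$ in $Z$ and fix $\kappa\in(0,1)$. We first show that, for large $n$,
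$$x_1^{z_n}\ge(1-\kappa)x_1^z+\kappa\bar x_1\quad\text{on }[0,T].\tag{A.1}$$
Put $\nu=v_1^z-v_1^0$ and $\nu_n=v_1^{z_n}-v_1^0$. By Lemma 1, these functions are nonnegative and concave, they vanish at $0$, and $\nu_n\to\nu$ uniformly. If $\nu\equiv0$, (A.1) is immediate.

Otherwise $0<\dot\nu(0+)<\infty$, and there is $t_0>0$ with $\nu(t_0)/t_0>(1-\kappa)\dot\nu(0+)$. For large $n$ and $t\le t_0$,
$$\nu_n(t)\ge t\,\nu_n(t_0)/t_0\ge(1-\kappa)\nu(t).$$
This gives (A.1) on $[0,t_0]$. On $[t_0,T]$ it follows from uniform convergence, because $x_1^z-\bar x_1$ has a positive minimum there.

Let $\hat x$ be feasible for $\bar x_1$, as in Assumption 1. By (A.1), $(1-\kappa)x_H^z+\kappa\hat x$ is feasible at $z_n$ for large $n$. Letting $n\to\infty$ and then $\kappa\to0$, the upper limit of the optimal costs at $z_n$ is at most the optimal cost at $z$.

Along any subsequence on which $u_H^{z_n}$ converges weakly, the states converge uniformly. The limit is feasible at $z$ and, by lower semicontinuity, optimal. It is therefore $u_H^z$. Convergence of the costs now forces convergence of the $L^2$ norms, hence strong convergence. Finally, $F$ is bounded by (1). ∎

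***Proof of Lemma 3:*** Define the symmetric form
$$E_t(\chi,\zeta)=\int_t^T(\alpha\ddot\chi\ddot\zeta+\beta\dot\chi\dot\zeta)\,d\tau+\int_t^T\chi\zeta\,dq.$$
Suppose that $\chi$ solves the equation with source $\gamma$ and that $\zeta(t)=0$. Multiply the equation by $\ddot\zeta$, integrate over $[t,T]$, and add $\dot\zeta(t)$ times the equation at $t$. Fubini's theorem gives
$$E_t(\chi,\zeta)=\int_t^T\zeta\,d\gamma-\alpha(t)\ddot\chi(t)\dot\zeta(t).\tag{A.2}$$

If $\mathcal M\chi=0$ and $\chi(t)=\dot\chi(t)=0$, then $E_t(\chi,\chi)=0$. So $\chi$ has zero terminal data and vanishes identically. Thus $D$ has no zero, and $D(T)=1$ gives $D>0$. Note that $\Phi(\cdot,t)$ is the element of $\ker\mathcal M$ with value $0$ and slope $1$ at $t$.

Let $\chi_t\in\ker\mathcal M$ have the same value and slope as $w$ at $t$. Apply (A.2) to the pair $w-\chi_t$ and $\Phi(\cdot,t)$ in both orders. The result is
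$$\int_t^T\Phi(\tau,t)\,d\gamma(\tau)-\alpha(t)\big(\ddot w(t)-\ddot\chi_t(t)\big)=0,$$
that is, $\ddot w(t)-\ddot\chi_t(t)=r(t)$.

Differentiating the two conditions that define $\chi_t$ shows that $\partial_t\chi_t\in\ker\mathcal M$ has value $0$ and slope $r(t)$ at $t$. Since $\chi_0=0$,
$$\chi_\tau=\int_0^\tau r(t)\Phi(\cdot,t)\,dt.$$
Evaluation at $\tau$ gives the first formula in (9). The functional $\chi\mapsto\chi(T)+a\dot\chi(T)$ equals $0$ on $\phi$ and $1$ on $\psi$, and applying it to $\chi_T$ gives the second.

If $\phi>0$ on $[0,T)$, then $\psi/\phi$ has derivative $D/\phi^2>0$. Hence $\Phi(\tau,t)\ge0$ for $\tau\ge t$, and the last assertion follows. ∎

***Proof of Lemma 4:*** We omit constraint (2a) throughout and drop the index $H$, except in $a_H$. Once (10) is proved, (2a) follows from $\bar x_1(t)\ge x_H^0+d_H(v_H^0)+Vt$, which holds by Assumption 1 and (6).

*Step 1) Reductions.* Replacing $v$ by $\min\{v,V\}$ preserves (1) and increases no term of the cost. It strictly lowers the energy unless $v\le V$. So every minimizer has $v\le V\le v_C^z$, and hence $x_C^z-x\ge y_0$.

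The same argument applies after $s$ is replaced on $(-\infty,y_0)$ by its right tangent at $y_0$, so this replacement does not change the minimizers. Now $R=\beta_ss/\beta_u$ is nonnegative, nonincreasing, convex and Lipschitz on $\mathbb R$, and the minimizer is unique. By compactness and uniqueness it depends continuously on $\omega$ in $C^1$. Since (7) holds for small $\omega$, we may assume $\omega>0$.

*Step 2) Penalization.* Fix $z\le\tilde z$ and put $g=x_C^{\tilde z}-x_C^z\ge0$. For $n\in\mathbb N$, let $R_n$ be a mollification of $R$ at scale $1/n$. For $\lambda\in[0,1]$, set
$$c=x_C^z+\lambda g+t/n,\qquad V_n=V+1/n,$$
$$A(u)=\tfrac12u^2+n(u-u_{\max})_+^4+n(u_{\min}-u)_+^4,$$
$$B(v)=\tfrac{\omega^2}2(v-v_d)^2+n(v_{\min}-v)_+^4.$$
Then $\dot c\ge V_n$. Let $x$ be the unique minimizer of $\int_0^T[A(u)+B(v)+R_n(c-x)]\,dt$ subject only to the initial conditions. Truncation again gives $v\le V$, so the speed deficit
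$$e:=V_n-v$$
is positive.

Comparison with constant speed bounds the minimum uniformly in $n$ and $\lambda$. Hence the controls are bounded in $L^2$, the speeds are equicontinuous, and
$$\sup_{\lambda,t}\,(v_{\min}-v)_+\to0\quad\text{as }n\to\infty.\tag{A.3}$$
For fixed $\lambda$, every weak limit point satisfies (1). It is optimal for the unpenalized problem, by lower semicontinuity and because the penalties vanish on $\mathcal X_H$. Thus for $\lambda=0$ and $\lambda=1$, $x$ converges in $C^1$ to the minimizers of Step 1 at $z$ and $\tilde z$.

Define
$$f=-R_n'(c-x)\ge0,\qquad \Lambda(t)=\int_t^Tf\,d\tau,\qquad P=-B'(v),$$
$$\alpha=A''(u)\ge1,\qquad \beta=B''(v)\ge0,\qquad q=R_n''(c-x)\ge0.$$
The Euler–Lagrange equation is
$$A'(u(t))=\int_t^T(P-\Lambda)\,d\tau.\tag{A.4}$$
It follows that $e\in C^2$ and
$$\alpha\ddot e=P-\Lambda,\qquad \dot e(T)=0,\qquad \dot P=\beta\dot e,\qquad P\le\beta e.\tag{A.5}$$
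The last inequality holds term by term, because $v_d\le V_n$ and $v_{\min}\le V_n$. Also $\dot f=-q(\dot c-v)\le-qe$. Integrating twice and using $f(T)\ge0$ gives
$$\Lambda(t)\ge\int_t^T(\tau-t)\,q\,e\,d\tau.\tag{A.6}$$
This inequality takes the place of a smallness condition on $q$.

*Step 3) Bounds on the deficit.* We claim that $v(T)>v_{\min}$ for all $\lambda$ once $n$ is large. Suppose $v(T)\le v_{\min}$. We have $v_d>v_{\min}$ and $\omega>0$, the force $f$ is uniformly bounded, and the speeds are equicontinuous. So there is $b>0$, independent of $n$ and $\lambda$, with $P-\Lambda\ge b$ on $[T-b,T]$. By (A.4), $u\ge\min\{u_{\max},b(T-t)\}$ there. Then $v(T-b)$ lies a fixed amount below $v_{\min}$, which contradicts (A.3) for large $n$.

Put $\bar e=V_n-v_{\min}$ and $\kappa_n=\max\{1,\sup_{\lambda,t}e/\bar e\}$. Then $e(T)<\bar e$, and $\kappa_n\to1$ by (A.3). Wherever $e\le\bar e$, we have $P\le\omega^2e$ and hence $\ddot e\le\omega^2e$. Backward comparison from $T$ gives $e(t)\le e(T)\cosh\omega(T-t)$ as far back as the last time at which $e=\bar e$, or on all of $[0,T]$ if there is no such time. Before that time, $e\le\kappa_n\bar e$. Therefore
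$$e(t)\le\kappa_n\,e(T)\cosh\omega(T-t)\ \text{ on }[0,T],\qquad P(T)\le\omega^2e(T).\tag{A.7}$$

Next let $\pi=-\dot e/e$. Then $\pi(T)=0$, and $\dot\pi\ge-\omega^2$ wherever $e<\bar e$. If $e(t)<\bar e$ and $\pi(t)>0$, then $e$ decreases until the next zero of $\pi$, so $\pi(t)\le\omega^2T$. By (7), $a_H\omega^2T\le1$. Thus $\hat e=\min\{e,\bar e\}$ satisfies $\hat e+a_H\dot{\hat e}\ge0$ almost everywhere. Integrating over $[0,t]$ and letting $n\to\infty$ proves (10).

*Step 4) Positivity of $\phi$.* Consider (8) with the coefficients $\alpha$, $\beta$ and $q\,d\tau$ of Step 2, and take $a=a_H/\kappa_n$. Put
$$\theta=\phi/e,\qquad N=\phi\dot e-\dot\phi e=-e^2\dot\theta.$$
Then $N(T)=e(T)>0$ and $\theta(T)=a/e(T)\ge0$. From $\mathcal M\phi=0$ and (A.5),
$$\frac{\alpha\dot N}{e}=\theta(P-\Lambda)+\int_t^T\beta\dot\phi\,d\tau+\int_t^T(\tau-t)\,q\phi\,d\tau.\tag{A.8}$$

Suppose that $N\ge0$ on $[t_0,T]$, so that $\theta$ is nonincreasing there, and let $t\in[t_0,T]$. By (A.6), the last integral in (A.8) is at most $\theta(t)\Lambda(t)$. By (A.5) and $\dot\theta\le0$,
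$$\beta\dot\phi=\theta\dot P+\beta e\,\dot\theta\le\frac{d}{dt}(\theta P).$$
The right side of (A.8) is therefore at most $\theta(T)P(T)\le a\omega^2$. Since $\alpha\ge1$, we get $\dot N\le a\omega^2e$ on $[t_0,T]$. Integration and (A.7) give
$$N(t_0)\ge e(T)\big[1-a_H\omega\sinh\omega(T-t_0)\big].$$
By (7), this is positive whenever $t_0>0$. So $N$ cannot have a last zero in $(0,T]$, and it is positive there. Hence $\theta$ decreases strictly to $\theta(T)\ge0$, and $\phi>0$ on $[0,T)$.

*Step 5) Comparison.* Regard (A.4) as an equation for $u\in C[0,T]$ with parameter $\lambda$. It is continuously differentiable. Its derivative in $u$ sends $\ddot w$ to $\mathcal Mw$, where $w(0)=\dot w(0)=0$. This map is multiplication by $\alpha$ plus a compact operator, and it is injective by Lemma 3. It is therefore invertible.

By convexity, every solution of (A.4) is the minimizer. The implicit function theorem thus shows that $x$ is continuously differentiable in $\lambda$, and that $w=\partial_\lambda x$ satisfies
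$$\mathcal Mw(t)=\int_t^T(\tau-t)\,q\,g\,d\tau.$$
Since $qg\ge0$, Step 4 and Lemma 3 give
$$w\ge0,\qquad w(T)+\frac{a_H}{\kappa_n}\dot w(T)\ge0.$$
Integrating over $\lambda\in[0,1]$ and letting $n\to\infty$ yields $x_H^z\le x_H^{\tilde z}$ and $F(z)\le F(\tilde z)$. ∎
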